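# Exact Tradeoff Between Expansion and Threshold Saturation for Uniformly-Loaded Sparsely-Spread CDMA Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Takeuchi et al. showed that spatial coupling raises the performance of belief-propagation (BP) detection for sparsely-spread code-division multiple-access (CDMA) systems to that of individually-optimal (IO) detection. This paper determines how much of that gain survives on factor graphs that expand. We consider all spreading matrices for equal-power binary users that are locally cycle-free, have vanishingly small entries, and carry the same load on all but a vanishing fraction of the chips. Among those with spectral gap at least $\lambda$, the smallest mean-squared error of any message-passing receiver is found exactly, for every noise level and all but countably many loads. The formula gives the IO performance at $\lambda=0$ and the uncoupled BP performance at $\lambda=1$. The gain disappears completely above a critical gap smaller than one. At high signal-to-noise ratio, the largest supportable load for fixed $\lambda<1$ is asymptotically $1-\lambda$ times the IO threshold. If the potential has exactly two global minimizers at the IO threshold, every matrix in the class that approaches this threshold has an approximately banded interference pattern after the users are reordered. In this sense spatial coupling is necessary. At the level of density evolution, the tradeoff extends to scalar recursions with a convex function-node update, including regular low-density parity-check codes on the erasure channel.

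**Index Terms**—CDMA, sparse spreading, spatial coupling, threshold saturation, belief propagation, density evolution, spectral gap, small-set expansion.

## I. Introduction

Multiuser detection for randomly-spread code-division multiple-access (CDMA) systems has two benchmarks. One is the individually-optimal (IO) receiver [2]. Its large-system performance is given by the global minimizer of a scalar potential, as predicted by Tanaka [3] and later proved [4], [5]. The other is belief propagation (BP), which can be analyzed rigorously for sparse spreading [6], [7]. BP stops at the first stationary point of the potential that it meets. At high signal-to-noise ratio (SNR), the two receivers therefore perform very differently for loads between a BP threshold $\beta_{\mathrm{BP}}$ and an IO threshold $\beta_{\mathrm{IO}}$.

Kudekar et al. [8] proved that spatial coupling closes the corresponding gap for low-density parity-check (LDPC) codes. Takeuchi et al. [1], and independently Schlegel and Truhachev [9], brought the idea to CDMA. In [1], copies of the system are joined in a ring, and a small fraction of lightly loaded chips starts a detection wave that travels around it. General proofs of this threshold saturation for chains appear in [10]–[12].

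The usual explanation is nucleation: a detected region can grow because its surface is small compared with its volume [13]. This is the opposite of expansion, the property classically sought in sparse graphs [14]. It is thus natural to ask whether a chain-like graph is really needed, and how much expansion a system can have before the gain is lost.

The aim of this paper is to answer both questions. We keep the regime of [1]: binary equal-power users, locally cycle-free graphs, the dense limit, and a uniform load outside a vanishing initialization part. Within this regime the spreading matrix is arbitrary. Let $U(m)$ be the potential of the uncoupled system as a function of the mean-squared error (MSE) $m$. The main contribution is that the best MSE over all matrices with spectral gap at least $\lambda$, and over all message-passing receivers, is

$$
\mathsf M(\beta,\lambda)=\max\{z:\ U(m)+\lambda D(m\|z)\ge U(z)\ \text{ for all } m\}
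$$

for all but countably many loads $\beta$. Here $D$ is a scaled divergence between two Gaussian distributions. The converse holds for deterministic matrices, uniformly in the number of iterations for which neighborhoods remain cycle-free. The optimum is attained by making a fraction $1-\lambda$ of the chips spatially coupled and leaving the rest uncoupled.

The formula interpolates between the two benchmarks. It shows that a sufficiently good expander gains nothing from initialization, and that at high SNR a gap $\lambda<1$ costs the fraction $\lambda$ of the IO load. We also prove, when $U$ has exactly two global minimizers at $\beta_{\mathrm{IO}}$, that approaching $\beta_{\mathrm{IO}}$ forces a band structure.

The closest earlier result is the Maxwell saturation theorem of Yedla et al. [11], which treats the chain. Our potential is theirs and that of [1], and our achievability proof adapts the shift argument of [10]–[12]. Other geometries have been studied one at a time, including connected chains [15] and lattices [16]. Kasai [17] recently proved saturation from a bounded seed in every fixed dimension. Spectral properties of coupled graphs are used for codebook design in [18]. For percolation, it is known that expansion makes the critical probability of large-girth regular graphs agree with that of the tree [19]. We know of no earlier converse over all coupling graphs of given expansion. The new step is that the nonlinear part of the chip energy has a convex square root. This turns a spectral bound into a sharp bound on the potential.

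Sections II and III describe the system and the receivers. Section IV presents the main results. Section V proves the two underlying theorems in a general setting. Section VI evaluates the formula, and Section VII concludes the paper.

### A. Notation

We write $(x)_+=\max\{x,0\}$, and $(l)_L$ for the remainder of $l$ modulo $L$. Scalar functions and inequalities act on vectors entrywise. Logarithms are natural.

The function $\xi(s)$ is the minimum MSE for a uniform $\pm1$ symbol observed in Gaussian noise at SNR $s$. It is strictly decreasing and $1$-Lipschitz, with $\xi(0)=1$ and $\int_0^\infty\xi(s)\,ds=2\ln2$ [20], [21].

## II. System Model

### A. Sparsely-Spread CDMA Systems

The received vector is

$$
\boldsymbol y=\boldsymbol S\boldsymbol b+\boldsymbol w,
$$

where $\boldsymbol b$ is uniform on $\{-1,1\}^K$ and $\boldsymbol w\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I_N)$, with $\sigma>0$. The $N\times K$ matrix $\boldsymbol S$ is deterministic and known to the receiver. Its columns have unit norm and its rows are nonzero. We call each column a user and each row a chip. The *load* of chip $n$ is $\beta_n=\sum_kS_{nk}^2$.

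The factor graph joins user $k$ to chip $n$ when $S_{nk}\ne0$. A user is *$i$-acyclic* if its neighborhood of radius $2i$ is a tree. Let $a_i(\boldsymbol S)$ be the fraction of users that are not $i$-acyclic. A sequence of matrices with $K\to\infty$ is *locally cycle-free* if $a_i\to0$ for every $i$.

### B. Spectral Gap

The interference between users $k$ and $k'$ is measured by

$$
Q_{kk'}=\sum_n\frac{S_{nk}^2S_{nk'}^2}{\beta_n}.
$$

The matrix $\boldsymbol Q$ is symmetric, positive semidefinite, and stochastic. The *spectral gap* of $\boldsymbol S$ is one minus the second largest eigenvalue of $\boldsymbol Q$.

**Definition 1.** For $0<\delta<\beta$ and $\lambda\in[0,1]$, the class $\mathcal S(\beta,\lambda,\delta)$ consists of all spreading matrices, of any size, such that

1. $S_{nk}^2\le\delta$ for all $n$ and $k$;
2. $\beta_n\le\beta$ for all $n$, and $\beta_n\ge\beta-\delta$ except on at most $\delta K$ *initialization chips*;
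3. the spectral gap is at least $\lambda-\delta$.

The limit $\delta\to0$ combines the dense limit with a vanishing rate loss. In this limit the average load $K/N$ tends to $\beta$.

### C. Base Matrices and Spatial Coupling

A *base matrix* is a finite array $P_{aj}\ge0$ of total mass one, with positive marginals $\pi_a=\sum_jP_{aj}$ and $\nu_j=\sum_aP_{aj}$. The index $a$ labels chip classes and $j$ labels user classes. Define

$$
(Pf)_a=\frac1{\pi_a}\sum_jP_{aj}f_j,\qquad (P^*\theta)_j=\frac1{\nu_j}\sum_aP_{aj}\theta_a,\qquad \langle f\rangle=\sum_j\nu_jf_j.
$$

Let $\|\cdot\|_\nu$ and $\|\cdot\|_\pi$ be the weighted Euclidean norms. The gap of $P$ is at least $\lambda$ if

$$
\|Pf\|_\pi^2\le(1-\lambda)\|f\|_\nu^2+\lambda\langle f\rangle^2\quad\text{for all }f. \tag{1}
$$

Every spreading matrix defines a base matrix $P_{nk}=S_{nk}^2/K$. For it $P^*P=\boldsymbol Q$, so the two notions of gap agree. Conversely, base matrices can be realized by sparse matrices.

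**Lemma 1.** Let $P$ have rational marginals and gap at least $\lambda$, and let $\beta_a>0$ be rational. For every $\delta>0$ there is a locally cycle-free sequence of spreading matrices with $S_{nk}^2\le\delta$ and gap at least $\min\{\lambda,1-\delta\}$, of the following form. Class $j$ has $\nu_jK$ users and class $a$ has $\pi_aK/\beta_a$ chips. Each user of class $j$ sends energy $P_{aj}/\nu_j$ to class $a$. Each chip of class $a$ receives energy $\beta_aP_{aj}/\pi_a$ from class $j$.

*Proof:* See Appendix B. ∎

**Example 1 (Partially coupled system).** Let $L>W$ and $\lambda\in[0,1)$. There are $L$ user classes $j=0,\dots,L-1$, $L$ local chip classes $l=0,\dots,L-1$, and one global chip class $*$. The nonzero entries are

$$
P_{lj}=\frac{1-\lambda}{L(W+1)}\quad\text{for }(l-j)_L\le W,\qquad P_{*j}=\frac\lambda L.
$$

The local classes $0,\dots,W-1$ are used for initialization. Since averaging does not increase the norm, (1) holds. For $\lambda=0$ the global class is omitted, which gives the ring of [1].

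## III. Iterative Receivers

An *$i$-round receiver* estimates each $b_k$ by an arbitrary function of $\boldsymbol S$ and of the received chips within graph distance $2i-1$ of user $k$. This includes every algorithm that passes messages on the factor graph for $i$ iterations.

The *computation tree* of user $k$ consists of the non-backtracking walks of length at most $2i$ from $k$. Its edges carry the corresponding entries of $\boldsymbol S$, and its nodes carry independent symbols and noise. Let $e_k(i)$ be the minimum MSE of the root symbol given the chips of this tree, so that $e_k(0)=1$.

If $k$ is $i$-acyclic, the tree is its actual neighborhood and BP computes the posterior mean on it. Then $e_k(i)$ is the MSE of BP, and no $i$-round receiver has a smaller MSE.

The next theorem is a form of the density evolution (DE) of [1], [6], [7] that is uniform over matrices and iterations.

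**Theorem 1.** For given $\sigma$ and $\beta$ there is a function $\omega(\delta)$, tending to zero as $\delta\to0$, with the following property. If $S_{nk}^2\le\delta$ and $\beta_n\le\beta$ for all $n,k$, then for all $k$ and $i$,

$$
\xi\bigl(s_k(i)+\omega(\delta)\bigr)\le e_k(i+1)\le\xi\bigl(s_k(i)\bigr)+\omega(\delta),
$$

where

$$
s_k(i)=\sum_n\frac{S_{nk}^2}{\sigma^2+\sum_{k'}S_{nk'}^2e_{k'}(i)}.
$$

*Proof:* See Appendix A. ∎

## IV. Main Results

### A. Stable Points of the Potential

Let $\varphi(m)=\varphi_\beta(m)=1/(\sigma^2+\beta m)$. For $m,z\in[0,1]$, define

$$
\ell(m)=\int_0^m\varphi(t)\,dt,\qquad g(m)=\int_m^{\xi(0)}\xi^{-1}(t)\,dt,\qquad U=\ell+g,
$$

$$
D(m\|z)=\ell(z)+\varphi(z)(m-z)-\ell(m)\ge0.
$$

The function $U(\xi(s))$ is $2/\beta$ times the free energy $\tilde F(s)$ of [1, Sec. IV-B]. Also $D(m\|z)=(t-1-\ln t)/\beta$, with $t=(\sigma^2+\beta m)/(\sigma^2+\beta z)$.

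Let $L_\xi$ be a Lipschitz constant of $\xi$, here $L_\xi=1$. Integrating $s-\xi^{-1}(t)$ from $p$ to $m$ gives

$$
g(m)+sm\ge g(p)+sp+\frac{(m-p)^2}{2L_\xi},\qquad p=\xi(s),\quad s\ge0. \tag{2}
$$

**Definition 2.** A point $z$ is *$\lambda$-stable* if $U(m)+\lambda D(m\|z)\ge U(z)$ for all $m$. The largest $\lambda$-stable point is denoted by $\mathsf M(\beta,\lambda)$.

The set of such points is closed and contains the global minimizers of $U$, so $\mathsf M$ is well defined. Up to a term that does not depend on $m$, the function $U(m)+\lambda D(m\|z)$ equals

$$
V(m;z)=(1-\lambda)\ell(m)+\lambda\varphi(z)m+g(m).
$$

**Proposition 1.**

1. Every minimizer $p$ of $V(\cdot;z)$ satisfies $p=\xi\bigl((1-\lambda)\varphi(p)+\lambda\varphi(z)\bigr)$. In particular, $\lambda$-stable points solve $m=\xi(\varphi(m))$.
2. If $V(\cdot;z)$ has a minimizer in $[z,1]$, then $z\le\mathsf M(\beta,\lambda)$.
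3. $\mathsf M$ is nondecreasing in $\beta$ and in $\lambda$. Moreover, $\mathsf M(\beta,0)$ is the largest global minimizer of $U$, and $\mathsf M(\beta,1)$ is the largest solution of $m=\xi(\varphi(m))$.

*Proof:* 1) The concave function $\ell$ lies below its tangent at $p$. Hence $p$ also minimizes $g(m)+sm$ for $s=(1-\lambda)\varphi(p)+\lambda\varphi(z)$, and (2) applies.

2) Increasing $z$ adds a nonincreasing function of $m$ to $V(m;z)$. The largest minimizer is therefore a nondecreasing function of $z$. Under the hypothesis, this function maps $[z,1]$ into itself. It has a fixed point there by Tarski's theorem, and that point is $\lambda$-stable.

3) Increasing $\beta$ also adds a nonincreasing function of $m$ to $V(m;z)$, so part 2 gives monotonicity in $\beta$. Monotonicity in $\lambda$ follows from $D\ge0$. The case $\lambda=0$ is the definition. For $\lambda=1$, the unique minimizer of $V(\cdot;z)$ is $\xi(\varphi(z))$. ∎

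Thus $\mathsf M(\beta,1)$ is the MSE of BP for the uncoupled system. When $U$ has a unique global minimizer, $\mathsf M(\beta,0)$ is the MSE in Tanaka's formula for the IO receiver.

### B. The Tradeoff

**Theorem 2 (Converse).** Let $0<\beta'<\beta$, $\lambda\in[0,1]$, and $\epsilon>0$. There is a $\delta>0$ such that every $\boldsymbol S\in\mathcal S(\beta,\lambda,\delta)$ satisfies

$$
\frac1K\sum_k\bigl(\mathsf M(\beta',\lambda)-e_k(i)\bigr)_+\le\epsilon\quad\text{for all }i.
$$

Consequently, every $i$-round receiver has average MSE at least $\mathsf M(\beta',\lambda)-\epsilon-a_i(\boldsymbol S)$.

*Proof:* Let $z=\mathsf M(\beta',\lambda)$, which is positive by Proposition 1. Put $\beta''=(\beta+\beta')/2$. The difference $d=\varphi_{\beta'}-\varphi_{\beta''}$ is continuous, and positive on $(0,1]$. Since $z$ is $\lambda$-stable at load $\beta'$, the function $V$ at load $\beta''$ satisfies

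$$
V(z-u;z)-V(z;z)\ge(1-\lambda)\int_{z-u}^zd(t)\,dt+\lambda d(z)u\ge2\epsilon_0u
$$

for some $\epsilon_0>0$ and all $u\in[0,z]$. Hence the barrier condition (6) of Section V holds, with margin $\epsilon_0$, for the chip function $\varphi_{\beta''}+\epsilon_0$.

Take $P_{nk}=S_{nk}^2/K$, let $A$ be the set of initialization chips, and put $\theta_0=\sigma^{-2}+\epsilon_0$. Then $\pi(A)\le\beta\delta$. If $\delta\le\beta-\beta''$ and $\omega(\delta)\le\epsilon_0$, Theorem 1 shows that $e(i)$ is a supersolution in the sense of (4) for this chip function.

Let $\eta$ be as in Theorem 5. By (1) and the Cauchy–Schwarz inequality, $P$ is $(\lambda-\eta,\eta/2)$-expanding once $\delta\le\eta/2$. For small $\delta$, Theorem 5 bounds the left-hand side of the claim by $2\theta_0\beta\delta/\epsilon_0\le\epsilon$. The last statement follows from Section III. ∎

**Theorem 3 (Achievability).** Let $0<\delta<\beta$, $\lambda\in[0,1]$, and $\epsilon>0$. There are an integer $i$ and a locally cycle-free sequence in $\mathcal S(\beta,\lambda,\delta)$ such that $e_k(i)\le\mathsf M(\beta,\lambda)+\epsilon$ for every user $k$.

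*Proof:* Choose rationals $\beta_1\in[\beta-\delta,\beta]$ and $\lambda_1\in[\lambda-\delta,\lambda]\cap[0,1)$. By Proposition 1, $\mathsf M(\beta_1,\lambda_1)\le\mathsf M(\beta,\lambda)$.

Use Example 1 with parameter $\lambda_1$. Give the initialization classes a rational load $\beta_0\in(0,\beta_1\xi(\sigma^{-2})]$, and all other classes the load $\beta_1$. An initialization chip then has response at least

$$
\frac1{\sigma^2+\beta_0}\ge\varphi_{\beta_1}\bigl(\xi(\sigma^{-2})\bigr),
$$

which is the value used in Theorem 6. That theorem gives a $W$ such that, for every $L>W$, the DE of the base matrix eventually lies below $\mathsf M(\beta_1,\lambda_1)+\epsilon/2$ in every class. Choose $L$ with $W/(L\beta_0)\le\delta$, and then choose a sufficient number $i$ of iterations.

Apply Lemma 1 with a parameter $\delta'\le\delta$. The resulting matrices belong to $\mathcal S(\beta,\lambda,\delta)$. The DE map is order-preserving and Lipschitz in the maximum norm. By Theorem 1 and induction, $e_k(i)$ exceeds the DE value of its class by at most $C_i\omega(\delta')$, with $C_i$ independent of $\delta'$. Take $\delta'$ small enough that this is at most $\epsilon/2$. ∎

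Let $\mathcal E(\beta,\lambda,\delta)$ be the infimum of the asymptotic average MSE over all locally cycle-free sequences in $\mathcal S(\beta,\lambda,\delta)$, all fixed $i$, and all $i$-round receivers. Theorems 2 and 3 give the main result.

**Corollary 1 (Exact tradeoff).** For every $\sigma>0$ and $\lambda\in[0,1]$,

$$
\lim_{\delta\to0}\mathcal E(\beta,\lambda,\delta)=\mathsf M(\beta,\lambda)
$$

at every continuity point $\beta$ of $\mathsf M(\cdot,\lambda)$, and hence for all but countably many loads.

**Remark 1.** For $\lambda=0$ there is no constraint on the gap. The corollary then says that no matrix in the class lets message passing beat the IO performance of the uncoupled system. The corresponding threshold statement for the ring was conjectured in [1, Remark 2], and its DE version for chains is contained in [11].

### C. Necessity of Spatial Coupling

Define the *relative bandwidth*

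$$
\Gamma(\boldsymbol S)=\min\frac1{K^2}\sum_{k,k'}Q_{kk'}|k-k'|,
$$

where the minimum is over all numberings of the users. It is $O(W/L)$ for the ring of [1]. By Markov's inequality, all but a fraction $\sqrt\Gamma$ of the mass of $\boldsymbol Q$ lies within distance $K\sqrt\Gamma$ of the diagonal.

**Theorem 4.** Suppose that at load $\beta_{\mathrm{IO}}$ the potential has exactly two global minimizers $m_1<m_2$. Fix $m^\circ\in(m_1,m_2)$. There is a constant $C$, and for every $\epsilon>0$ there is a $\delta>0$, such that the following holds. Let $\beta\le\beta_{\mathrm{IO}}$ and $\boldsymbol S\in\mathcal S(\beta,0,\delta)$. If, for some $i$, at most $pK$ users have $e_k(i)>m^\circ$, then

$$
\Gamma(\boldsymbol S)\le C(\beta_{\mathrm{IO}}-\beta+p)+\epsilon.
$$

*Proof:* See Appendix C. ∎

## V. Threshold Saturation on Arbitrary Base Matrices

### A. Density-Evolution Equations

This section uses only the following assumptions.

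- The function $\xi:[0,\infty)\to[0,1]$ is integrable, $L_\xi$-Lipschitz, nonincreasing, and strictly decreasing where it is positive. We put $\mathcal M=[0,\xi(0)]$.
- The function $\varphi:\mathcal M\to[0,\infty)$ is twice continuously differentiable, with $\varphi'<0$ and $\varphi''\ge0$. We put $L_\varphi=\max|\varphi'|$.

The definitions of Section IV-A, inequality (2), and parts 1 and 2 of Proposition 1 remain valid with $[0,1]$ replaced by $\mathcal M$. We write $\mathsf M(\lambda)$ for the largest $\lambda$-stable point.

Fix a base matrix $P$, a set $A$ of initialization classes, and a constant $\theta_0\ge0$. The DE equations are

$$
m(i+1)=\xi\bigl(P^*\theta[m(i)]\bigr),\qquad
\theta_a[m]=\begin{cases}\varphi((Pm)_a),&a\notin A,\\ \theta_0,&a\in A.\end{cases} \tag{3}
$$

This map is order-preserving. A *supersolution* is a sequence of vectors with entries in $\mathcal M$ such that

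$$
m(i+1)\ge\xi\bigl(P^*\theta[m(i)]\bigr). \tag{4}
$$

**Lemma 2.** Fix $z\in\mathcal M$. Let $x(0)\equiv z$ and

$$
x(i+1)=\min\bigl\{x(i),\ \xi(P^*\theta[x(i)])\bigr\}.
$$

Every supersolution with $m(0)\ge z$ satisfies $m(i)\ge x(i)$. Furthermore,

$$
\langle g(x(i))-g(z)\rangle-\sum_a\pi_a\bigl[\ell(z)-\ell((Px(i))_a)\bigr]+\frac1{2L_\xi}\sum_{i'<i}\|x(i'+1)-x(i')\|_\nu^2\le\theta_0\pi(A). \tag{5}
$$

*Proof:* The first claim follows by induction from order preservation. For the second, let

$$
F(x)=\langle g(x)-g(z)\rangle-\sum_{a\notin A}\pi_a\bigl[\ell(z)-\ell((Px)_a)\bigr]-\theta_0\sum_{a\in A}\pi_a\bigl[z-(Px)_a\bigr].
$$

The last two terms together are concave in $x$. Their derivative with respect to $x_j$ is $\nu_js_j$, where $s=P^*\theta[x]$. For consecutive iterates $x$ and $x'$, therefore,

$$
F(x')-F(x)\le\langle g(x')+sx'-g(x)-sx\rangle\le-\frac{\|x'-x\|_\nu^2}{2L_\xi}.
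$$

The second inequality follows from (2), since each $x'_j$ equals either $x_j$ or $\xi(s_j)$.

Sum this inequality, starting from $F(x(0))=0$. For $x\le z$, extending the first sum in $F$ to all $a$ can only decrease $F$. The second sum is at most $\pi(A)$. This gives (5). ∎

### B. Converse

We need expansion only for small sets.

**Definition 3.** A base matrix is *$(\lambda,\kappa)$-expanding* if $\|Pf\|_\pi^2\le(1-\lambda)\|f\|_\nu^2$ for every $f$ whose support has $\nu$-mass at most $\kappa$.

For fixed $z$ and $u\in[0,z]$, put

$$
H(u)=D(z-u\|z)=\int_0^u\bigl[\varphi(z-t)-\varphi(z)\bigr]dt.
$$

The next lemma is the only place where convexity of $\varphi$ is used.

**Lemma 3.** Let $P$ be $(\lambda,\kappa)$-expanding and let $\eta>0$. If $0\le u\le z$ and $\langle u\rangle\le\eta\kappa$, then

$$
\sum_a\pi_aH((Pu)_a)\le(1-\lambda)\langle H(u)\rangle+\eta L_\varphi\langle u\rangle.
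$$

*Proof:* We first show that $\sqrt H$ is convex. We have $H(0)=H'(0)=0$, and $H''(t)=-\varphi'(z-t)$ is positive and nondecreasing. Hence

$$
H'(t)^2=2\int_0^tH'H''\le2H''(t)H(t).
$$

This is equivalent to $(\sqrt H)''(t)\ge0$ for $t>0$.

Let $v=(u-\eta)_+$. By Markov's inequality, its support has mass at most $\kappa$. Jensen's inequality and expansion, applied to $\sqrt{H(v)}$, give

$$
\sum_a\pi_aH((Pv)_a)\le\bigl\|P\sqrt{H(v)}\bigr\|_\pi^2\le(1-\lambda)\langle H(v)\rangle\le(1-\lambda)\langle H(u)\rangle.
$$

Finally, $0\le Pu-Pv\le\eta$ and $H'(t)\le L_\varphi t$. Thus $H(Pu)\le H(Pv)+\eta L_\varphi Pu$, and the claim follows by averaging with weights $\pi_a$. ∎

**Theorem 5.** Suppose that $z\in\mathcal M$ and $\epsilon_0>0$ satisfy the barrier condition

$$
V(z-u;z)-V(z;z)\ge\epsilon_0u\quad\text{for all }u\in[0,z]. \tag{6}
$$

Put $\eta=\epsilon_0/(4L_\varphi)$. For every $\kappa>0$ there is a $\delta_0>0$, depending only on $\epsilon_0,\kappa,\theta_0,L_\xi,L_\varphi$, with the following property. If $P$ is $(\lambda-\eta,\kappa)$-expanding and $\pi(A)\le\delta_0$, then every supersolution with $m(0)\ge z$ satisfies

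$$
\langle(z-m(i))_+\rangle\le\frac{2\theta_0\pi(A)}{\epsilon_0}\quad\text{for all }i.
$$

*Proof:* Let $u(i)=z-x(i)$, with $x(i)$ from Lemma 2. It suffices to prove the bound for $\langle u(i)\rangle$. Define

$$
G(u)=g(z-u)-g(z)-\varphi(z)u.
$$

Condition (6) reads $G(u)-(1-\lambda)H(u)\ge\epsilon_0u$. Since $\ell(z)-\ell(z-t)=\varphi(z)t+H(t)$, inequality (5) gives

$$
\langle G(u(i))\rangle-\sum_a\pi_aH((Pu(i))_a)\le\theta_0\pi(A).
$$

Suppose that $\langle u(i)\rangle\le\eta\kappa$. By Lemma 3 and $H(t)\le L_\varphi t$, the left-hand side is at least

$$
\langle G(u(i))-(1-\lambda)H(u(i))\rangle-2\eta L_\varphi\langle u(i)\rangle\ge\frac{\epsilon_0}2\langle u(i)\rangle.
$$

We have proved the implication

$$
\langle u(i)\rangle\le\eta\kappa\ \Longrightarrow\ \langle u(i)\rangle\le2\theta_0\pi(A)/\epsilon_0. \tag{7}
$$

It remains to show that one iteration cannot jump over this barrier. Condition (6) gives $G\ge0$ on $[0,z]$, so $\xi(\varphi(z))\ge z$ by (2). Also,

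$$
\theta_a[x(i)]-\varphi(z)\le L_\varphi(Pu(i))_a+\theta_0\mathbf 1_A(a).
$$

The Lipschitz property of $\xi$ now yields

$$
\langle u(i+1)\rangle\le(1+L_\xi L_\varphi)\langle u(i)\rangle+L_\xi\theta_0\pi(A).
$$

Choose $\delta_0$ so that

$$
\bigl[2(1+L_\xi L_\varphi)/\epsilon_0+L_\xi\bigr]\theta_0\delta_0\le\eta\kappa.
$$

If the desired bound holds at iteration $i$, then $\langle u(i+1)\rangle\le\eta\kappa$. By (7), the bound holds at iteration $i+1$. Since $u(0)=0$, the theorem follows by induction. ∎

### C. Achievability

**Theorem 6.** Consider (3) for the base matrix of Example 1, with $m(0)\equiv\xi(0)$ and $\theta_0=\varphi(m_{\min})$, where $m_{\min}=\xi(\varphi(0))$. For every $\lambda\in[0,1)$ and $\epsilon>0$ there is a $W$ such that, for all $L>W$,

$$
\max_j\lim_{i\to\infty}m_j(i)<\mathsf M(\lambda)+\epsilon.
$$

*Proof:* By order preservation, $m(i)$ decreases to a fixed point $m$. Let $\mu=\max_jm_j$, and let $p$ minimize $V(\cdot;\mu)$. By Proposition 1,

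$$
p=\xi\bigl((1-\lambda)\varphi(p)+\lambda\varphi(\mu)\bigr)\ge m_{\min}.
$$

We compare $m$ with a one-sided chain in which the global chips are frozen at $\mu$. For a sequence $x$ indexed by $\mathbb Z$, put

$$
\bar x_l=\frac1{W+1}\sum_{w=0}^Wx_{l-w},\qquad s_j=\frac{1-\lambda}{W+1}\sum_{w=0}^W\varphi(\bar x_{j+w})+\lambda\varphi(\mu).
$$

Keep $x_j=p$ for $j<0$. For $j\ge0$, start from $x_j=\xi(0)$ and iterate $x_j\leftarrow\xi(s_j)$. The iterates decrease, remain at least $p$, and are nondecreasing in $j$.

By induction they dominate $m$ on $0\le j<L$. Indeed, the global class has response at least $\varphi(\mu)$. The local classes $W,\dots,L-1$ have the same neighbors in both systems. Every other local class is an initialization class, whose response $\varphi(m_{\min})$ is at least $\varphi(\bar x_l)$.

Let $x$ now denote the limit, and put $q=\lim_{j\to\infty}x_j$. Then $q\ge\mu$. For $j\ge0$ we have $x_j=\xi(s_j)$, so (2) gives

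$$
g(x_j)-g(x_{j-1})\le-s_j(x_j-x_{j-1}).
$$

Both sides vanish for $j<0$. Summing over $j$ and exchanging the two sums, we obtain

$$
g(q)-g(p)\le-\lambda\varphi(\mu)(q-p)-(1-\lambda)\sum_l\varphi(\bar x_l)(\bar x_l-\bar x_{l-1}).
$$

The increments of $\bar x$ are nonnegative, are at most $1/(W+1)$, and sum to at most one. The last sum is therefore at least $\ell(q)-\ell(p)-L_\varphi/(2(W+1))$. Consequently,

$$
V(q;\mu)\le\min V(\cdot;\mu)+\frac{L_\varphi}{2(W+1)},\qquad q\ge\mu.
$$

Suppose that the theorem fails. Then there are systems with $W\to\infty$ and $\mu\ge\mathsf M(\lambda)+\epsilon$. Pass to a subsequence along which $(q,\mu)$ converges. In the limit, $q\ge\mu$ and $q$ minimizes $V(\cdot;\mu)$. Part 2 of Proposition 1 gives $\mu\le\mathsf M(\lambda)$, a contradiction. ∎

## VI. Evaluation of the Tradeoff

### A. Critical Gap

We return to the CDMA functions. Let $m_{\mathrm{BP}}=\mathsf M(\beta,1)$, and define

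$$
\Lambda(\beta)=\sup_{m\ne m_{\mathrm{BP}}}\frac{U(m_{\mathrm{BP}})-U(m)}{D(m\|m_{\mathrm{BP}})}.
$$

**Proposition 2.** We have $\mathsf M(\beta,\lambda)=m_{\mathrm{BP}}$ if and only if $\lambda\ge\Lambda(\beta)$. Moreover,

$$
\Lambda(\beta)\le1-\sigma^4/\beta<1.
$$

Suppose in addition that the uncoupled system has exactly three fixed points $m_1<m_{\mathrm u}<m_{\mathrm{BP}}$, with $U$ decreasing on $[m_{\mathrm u},m_{\mathrm{BP}}]$. Then $\mathsf M(\beta,\lambda)=m_1$ for every $\lambda<\Lambda(\beta)$.

*Proof:* The first claim restates Definition 2. By (2),

$$
U(m)-U(m_{\mathrm{BP}})+D(m\|m_{\mathrm{BP}})\ge(m-m_{\mathrm{BP}})^2/2.
$$

Together with $D(m\|m_{\mathrm{BP}})\le\beta(m-m_{\mathrm{BP}})^2/(2\sigma^4)$, this bounds $\Lambda$.

For the last claim, it suffices to show that $\lambda$-stability of $m_{\mathrm u}$ implies that of $m_{\mathrm{BP}}$. The potential increases on $[m_{\mathrm{BP}},1]$, so $U(m)\ge U(m_{\mathrm{BP}})$ for $m\ge m_{\mathrm u}$. For $m<m_{\mathrm u}$,

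$$
U(m)+\lambda D(m\|m_{\mathrm{BP}})\ge U(m)+\lambda D(m\|m_{\mathrm u})\ge U(m_{\mathrm u})\ge U(m_{\mathrm{BP}}).\qquad∎
$$

In the bistable regime with $\beta_{\mathrm{BP}}<\beta<\beta_{\mathrm{IO}}$, the tradeoff is thus all-or-nothing. Below the critical gap, the best matrices attain the IO performance. Above it, no matrix in the class improves on uncoupled BP.

### B. High SNR

**Proposition 3.** Fix $\lambda\in[0,1)$ and $b>0$, and let $\beta=b\ln(1/\sigma^2)/(2\ln2)$. As $\sigma\to0$,

$$
\mathsf M(\beta,\lambda)\to\begin{cases}0,&b<1-\lambda,\\1,&b>1-\lambda.\end{cases}
$$

*Proof:* For fixed $m_0>0$ we have $\ell(m_0)\to2\ln2/b$ and $\varphi(m_0)\to0$. Also $0\le g\le g(0)=2\ln2$.

Let $b<1-\lambda$. For small $\sigma$, all $z$, and all $m\ge m_0$,

$$
V(m;z)-V(0;z)\ge(1-\lambda)\ell(m_0)-2\ln2>0.
$$

Hence $\mathsf M<m_0$.

Let $b>1-\lambda$, and fix $z\in(0,1)$. Choose $m_0\in(0,z)$ with $g(m_0)>2(1-\lambda)\ln2/b$. We have

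$$
V(m;z)-V(1;z)\ge g(m)-(1-\lambda)[\ell(1)-\ell(m)]-\varphi(z).
$$

For small $\sigma$, the right-hand side is positive on $[0,m_0]$ by the choice of $m_0$. It is also positive on $[m_0,z]$, where $g(m)\ge g(z)>0$ and $\ell(1)-\ell(m)\le\beta^{-1}\ln(1/m_0)\to0$. Part 2 of Proposition 1 gives $\mathsf M\ge z$. ∎

The case $\lambda=0$ locates the IO threshold. The largest supportable load at gap $\lambda$ is therefore asymptotic to $(1-\lambda)\beta_{\mathrm{IO}}$.

### C. Other Systems

**Example 2 (High-dimensional coupling).** Index both kinds of classes by $\{0,1\}^d$, with uniform marginals. Let $P$ flip each coordinate independently with probability $(1-\varrho)/2$, where $0<\varrho<1$. Its gap is $1-\varrho^2$, which may be arbitrarily small.

If $f$ has support of mass at most $\kappa$, the hypercontractive inequality $\|Pf\|_2\le\|f\|_{1+\varrho^2}$ [22] and Hölder's inequality give

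$$
\|Pf\|_2^2\le\kappa^{(1-\varrho^2)/(1+\varrho^2)}\|f\|_2^2.
$$

Thus Theorem 5 applies with $\lambda=1$, uniformly in $d$. For fixed $\varrho$ and vanishing initialization, DE on this graph gains nothing over the uncoupled system at continuity points of $\mathsf M(\cdot,1)$. This contrasts with lattices of fixed dimension [17].

**Example 3 (LDPC codes).** Consider a $(d,r)$-regular ensemble on the erasure channel with erasure probability $\varepsilon\in(0,1)$. Spread its edges at random according to a base matrix, as is done for the chain in [8]. The DE is (3), with

$$
\xi(s)=\varepsilon(1-s)_+^{d-1},\qquad\varphi(m)=(1-m)^{r-1},\qquad\theta_0=1.
$$

These functions satisfy the assumptions of Section V. On positive arguments, $\xi^{-1}$ increases strictly with $\varepsilon$. A positive $\lambda$-stable point for some $\varepsilon'<\varepsilon$ therefore satisfies (6) at $\varepsilon$. Theorems 5 and 6 give the same exact tradeoff for the DE of these ensembles.

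## VII. Conclusions

For equal-power, uniformly-loaded, locally cycle-free CDMA systems in the dense limit, the best performance of message passing at each spectral gap is given by one scalar formula. A ring combined with uncoupled chips is optimal among all such matrices. When the potential has exactly two global minimizers at the IO threshold, approaching that threshold requires a band structure.

The converse concerns local receivers and does not cover all polynomial-time algorithms. Nor does it cover macroscopically nonuniform loads or powers. The exact tradeoff for CDMA at a fixed row weight, and for LDPC codes on general symmetric channels, is not settled here.

## Appendix A: Proof of Theorem 1

Consider a root symbol $b$ observed through chips

$$
y_n=c_nb+\sum_tc_{nt}b_{nt}+w_n.
$$

Assume that all squared coefficients are at most $\delta$, that $\sum_nc_n^2\le1$, and that $\sum_tc_{nt}^2\le\beta$. Each $b_{nt}$ comes with side information under which its minimum MSE is $e_{nt}$. These pairs are independent of one another, of $b$, and of the noise. Put

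$$
\tau_n=\sigma^2+\sum_tc_{nt}^2e_{nt},\qquad s=\sum_nc_n^2/\tau_n.
$$

We show that the minimum MSE of $b$ is $\xi(s)+o(1)$. All error terms are uniform over such configurations as $\delta\to0$.

*One chip.* Drop the index $n$, and let $\mathcal I$ be the side information. Put

$$
X=\sum_tc_t\bigl(b_t-\mathbb E[b_t|\mathcal I]\bigr),\qquad Z=X+w.
$$

Let $f$ be the density of $Z$ given $\mathcal I$, and let $J=\mathbb E\int(f')^2/f$. Note that $(f'/f)(Z)=-\mathbb E[w|Z,\mathcal I]/\sigma^2$.

We claim that $J=1/\tau+o(1)$. It suffices to check this along sequences with $\delta\to0$ and $\tau$ convergent. Given $\mathcal I$, the terms of $X$ are independent, centered, and bounded by $2\sqrt\delta$. Their total conditional variance has mean $\tau-\sigma^2$ and variance at most $\beta\delta$. By Lindeberg's theorem, the conditional law of $X$ converges weakly, in probability, to the centered Gaussian law of variance $\lim\tau-\sigma^2$.

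Weak convergence of this law gives pointwise convergence of $f$ and $f'$. Let $h$ be the noise density. By the Cauchy–Schwarz inequality,

$$
\frac{f'(y)^2}{f(y)}\le\sigma^{-4}\,\mathbb E\bigl[(y-X)^2h(y-X)\,\big|\,\mathcal I\bigr].
$$

The right-hand side converges pointwise, and its integral is always $\sigma^{-2}$. Generalized dominated convergence shows that $\int(f')^2/f\to1/\lim\tau$ in probability. This integral is bounded by $\sigma^{-2}$, which proves the claim.

Given $b=1$, the likelihood ratio of $-1$ against $1$ is

$$
R=\frac{f(Z+2c)}{f(Z)}=\mathbb E\bigl[e^{-2cw/\sigma^2-2c^2/\sigma^2}\,\big|\,Z,\mathcal I\bigr].
$$

Conditional expectation is a contraction, so

$$
\mathbb ER=1,\qquad\mathbb E|R-1|^3=O(|c|^3),\qquad\mathbb E(R-1)^2=4c^2J+O(|c|^3).
$$

For fixed $\alpha\in(0,1)$ and all $R\ge0$,

$$
R^\alpha=1+\alpha(R-1)-\tfrac12\alpha(1-\alpha)(R-1)^2+O(|R-1|^3).
$$

Hence $\mathbb ER^\alpha=1-2\alpha(1-\alpha)c^2/\tau+o(c^2)$.

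*All chips.* By independence, the total log-likelihood ratio $Y$ satisfies

$$
\mathbb E[e^{-\alpha Y}|b=1]=e^{-2\alpha(1-\alpha)s}+o(1),\qquad0<\alpha<1.
$$

The right-hand side is the Laplace transform of $\mathcal N(2s,4s)$. Along any sequence on which $s$ converges, tilting by $e^{-Y/2}$ gives convergence of moment generating functions near zero. Thus $Y$ converges weakly to the limiting Gaussian law. It follows that

$$
\mathbb E\bigl[(1-\tanh(Y/2))^2\,\big|\,b=1\bigr]=\xi(s)+o(1).
$$

The case $b=-1$ follows by replacing $c_n$ with $-c_n$.

*The computation tree.* Let $e_{k\to n}(i)$ be the minimum MSE when the branch through chip $n$ is removed from the tree of user $k$. The result above gives

$$
e_k(i+1)=\xi\left(\sum_n\frac{S_{nk}^2}{\sigma^2+\sum_{k'\ne k}S_{nk'}^2e_{k'\to n}(i)}\right)+o(1).
$$

The same formula, with one term of the outer sum omitted, holds for $e_{k\to n}(i+1)$. That term is at most $\delta/\sigma^2$, so $e_{k\to n}(i)=e_k(i)+o(1)$ uniformly in $i$. Restoring the term $k'=k$ changes each denominator by at most $\delta$. Therefore $e_k(i+1)=\xi(s_k(i))+o(1)$.

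Finally, $s_k(i)\in[0,\sigma^{-2}]$, and $\xi$ is continuous and strictly decreasing. The error in the lower bound can thus be moved into the argument of $\xi$. ∎

## Appendix B: Proof of Lemma 1

Let $K$ run through integers for which all class sizes $K_j=\nu_jK$ and $N_a=\pi_aK/\beta_a$ are integral. For each pair with $P_{aj}>0$, fix large integers $d_{aj}$ and $r_{aj}$ with $r_{aj}/d_{aj}=K_j/N_a$. Join the two classes by an independent uniformly random biregular graph with user degree $d_{aj}$ and chip degree $r_{aj}$. Give its edges the magnitude $\sqrt{P_{aj}/(\nu_jd_{aj})}$ and arbitrary signs.

The energy identities follow by substitution. The entries are small when the degrees are large. For fixed degrees, the expected number of cycles of any fixed length is bounded, so $a_i\to0$ in probability for every $i$.

With probability tending to one, a uniformly random $(d,r)$-biregular bipartite graph has second singular value at most $\sqrt{d-1}+\sqrt{r-1}+o(1)$ [23]. For large degrees we may therefore assume that, in every block, the second singular value divided by $\sqrt{d_{aj}r_{aj}}$ is at most $\sqrt\delta$.

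By biregularity, $\boldsymbol Q$ preserves both the vectors that are constant on each class and those that have mean zero on each class. On the first subspace it acts as $P^*P$. On the second, Jensen's inequality over the blocks bounds its norm by $\delta$. The gap is thus at least $\min\{\lambda,1-\delta\}$. Selecting suitable realizations gives the sequence. ∎

## Appendix C: Proof of Theorem 4

All functions refer to the load $\beta_{\mathrm{IO}}$. Constants depend only on $\sigma$, $\beta_{\mathrm{IO}}$, and $m^\circ$. Put

$$
\epsilon_1=\frac{\beta_{\mathrm{IO}}-\beta+\delta}{\sigma^4}+\omega(\delta),\qquad\theta_0=\sigma^{-2}+\omega(\delta),\qquad\zeta=\epsilon_1+\theta_0\beta_{\mathrm{IO}}\delta.
$$

Since $|\partial\varphi_\beta/\partial\beta|\le\sigma^{-4}$, Theorem 1 shows that $e(t)$ is a supersolution for the chip function $\varphi+\epsilon_1$. Apply Lemma 2 with this function and $z=m_2$.

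Strong concavity of $\ell$ gives a constant $c>0$ such that

$$
\sum_n\pi_n\ell((Px)_n)-\langle\ell(x)\rangle\ge\frac cK\sum_{k,k'}Q_{kk'}(x_k-x_{k'})^2.
$$

Inequality (5) therefore implies, for every $t$,

$$
\langle U(x(t))-U(m_2)\rangle+\frac cK\sum_{k,k'}Q_{kk'}\bigl(x_k(t)-x_{k'}(t)\bigr)^2+\frac12\sum_{t'<t}\|x(t'+1)-x(t')\|_\nu^2\le\zeta. \tag{8}
$$

All three terms are nonnegative.

Let $d=(m_2-m^\circ)/2$ and $I=[m^\circ,m^\circ+d]$. On $I$, the difference $U-U(m_2)$ is bounded away from zero. By (8), at most $C\zeta K$ users have $x_k(t)\in I$. Similarly, at most $C\zeta K$ users move by $d$ or more in any given iteration.

The sets $B_t=\{k:x_k(t)\le m^\circ\}$ are increasing, and $B_0$ is empty. A user that enters at time $t+1$ either lies in $I$ at time $t$ or moves by at least $d$. Hence

$$
|B_{t+1}\setminus B_t|\le C\zeta K.
$$

Since $x(i)\le e(i)$, at most $pK$ users lie outside $B_i$.

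If $k\in B_t$ and $k'\notin B_t$, then either $x_{k'}(t)\in I$ or the two values differ by at least $d$. Because $\boldsymbol Q$ is stochastic and symmetric, (8) gives

$$
\sum_{k\in B_t,\ k'\notin B_t}Q_{kk'}\le C\zeta K.
$$

Number the users in the order in which they enter $B_1,\dots,B_i$, with the remaining users last. Every initial segment differs from some $B_t$ by at most $(C\zeta+p)K$ users. Moving one user across a cut changes its weight by at most one. Each of the $K-1$ cuts of this ordering thus has weight at most $(2C\zeta+p)K$.

The sum $\sum_{k,k'}Q_{kk'}|k-k'|$ is twice the total weight of these cuts. Consequently $\Gamma(\boldsymbol S)\le4C\zeta+2p$, and the theorem follows by taking $\delta$ small. ∎

## References

[1] K. Takeuchi, T. Tanaka, and T. Kawabata, "Performance improvement of iterative multiuser detection for large sparsely-spread CDMA systems by spatial coupling," arXiv:1206.5919, 2012.

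[2] S. Verdú, *Multiuser Detection*. Cambridge University Press, 1998.

[3] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, no. 11, 2002.

[4] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, vol. 116, no. 12, 2019.

[6] A. Montanari and D. N. C. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," in *Proc. IEEE Inf. Theory Workshop*, 2006.

[7] D. Guo and C.-C. Wang, "Multiuser detection of sparsely spread CDMA," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 3, 2008.

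[8] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[9] C. Schlegel and D. Truhachev, "Multiple access demodulation in the lifted signal graph with spatial coupling," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013.

[10] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[11] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[12] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general 1-D spatially coupled systems," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, 2015.

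[13] F. Caltagirone, S. Franz, R. G. Morris, and L. Zdeborová, "Dynamics and termination cost of spatially coupled mean-field models," arXiv:1310.2121, 2013.

[14] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[15] D. Truhachev, D. G. M. Mitchell, M. Lentmaier, D. J. Costello, and A. Karami, "Code design based on connecting spatially coupled graph chains," *IEEE Trans. Inf. Theory*, vol. 65, no. 9, 2019.

[16] R. Ohashi, K. Kasai, and K. Takeuchi, "Multi-dimensional spatially-coupled codes," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[17] K. Kasai, "Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC," arXiv:2609.24568, 2026.

[18] Y. Gui, Z. Liu, Q. Luo, and P. Xiao, "Spatially coupled sparse code multiple access (SC-SCMA): A spectral graph approach," arXiv:2606.31743, 2026.

[19] I. Benjamini, A. Nachmias, and Y. Peres, "Is the critical percolation probability local?" *Probab. Theory Relat. Fields*, vol. 149, 2011.

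[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[21] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] G. Brito, I. Dumitriu, and K. D. Harris, "Spectral gap in random bipartite biregular graphs and applications," *Combin. Probab. Comput.*, vol. 31, no. 2, 2022.
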